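# Tracking Time-varying Concepts Without Double Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the theorem of Kuh, Petsche and Rivest that a sliding window suffices to PAC-track a concept that changes rarely. The proof covers every consistent tracker and every class of finite VC-dimension, with the original constants. The difficult part of the theorem is a sample size bound that is normally proved by double sampling. We replace that argument by one inequality about a single sample, summed with the binomial theorem. No second sample, tail inequality or random permutation is needed.

## 1 INTRODUCTION

Our aim is to explain, as simply as possible, why a learner that remembers only recent examples can follow a changing concept. A mail filter, for example, goes out of date when its owner changes jobs, and a fault detector does so when a machine is refitted. If such events are rare, retraining on the latest examples should give a good hypothesis most of the time.

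Kuh, Petsche and Rivest (1990) made this precise by extending the model of Valiant (1984). Their main result, Theorem 2 of their paper, gives a rate of change that a sliding window can tolerate. They sketch a proof in two parts: most windows contain no change, and a window with no change is long enough to learn from. The first part is an easy count. The second is the sample size bound of Blumer et al. (1989), which contains all of the difficulty. It rests on the double sampling method of Vapnik and Chervonenkis (1971), as adapted by Haussler and Welzl (1987). Kearns and Vazirani (1994) and Moran et al. (2015) give short accounts of that method.

We prove the second part directly. If, with probability $p$, some concept of error greater than $\epsilon$ fits $n$ random examples, then the class must label those same $n$ instances in at least $p(1+\epsilon)^n$ ways on average. A class of finite VC-dimension has few labelings, so $p$ is small.

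Section 2 fixes notation. Section 3 contains the whole proof and relies on no cited result. Section 4 compares the statement and the proof with earlier ones.

## 2 NOTATION & TERMINOLOGY

Instances $x_1,x_2,\ldots$ are drawn independently from a distribution $D$ on a space $X$. A concept class $C$ is a set of functions $X\to\{0,1\}$, and the *error* of $h$ with respect to $c$ is $\mathrm{dist}(c,h)=D\{x: h(x)\ne c(x)\}$. As usual, the concepts and the events that we name are assumed measurable.

A *concept sequence* $\mathbf c=(c_1,c_2,\ldots)$, with each $c_t\in C$, is fixed in advance. At time $t$ the tracker receives the example $\langle x_t,c_t(x_t)\rangle$ and forms a hypothesis $\hat c_t$. A *change* occurs at time $t\ge2$ if $c_t\ne c_{t-1}$. We write $N(\mathbf c,t)$ for the number of changes up to time $t$, and put

$$\mathcal C_\lambda=\{\mathbf c:\ \limsup_{t\to\infty}N(\mathbf c,t)/t\le\lambda\}.$$

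A family of sets *shatters* $S$ if every subset of $S$ is the intersection of $S$ with a member of the family. Viewing concepts as sets, $d=\mathrm{VCdim}(C)$ is the largest size of a set that $C$ shatters. Throughout, $d$ is finite, $0<\epsilon,\delta<1$, $[n]=\{1,\ldots,n\}$, and

$$m(\epsilon,\delta)=\max\left(\frac4\epsilon\log\frac2\delta,\ \frac{8d}\epsilon\log\frac{13}\epsilon\right).$$

The logarithms may be binary or natural, since we use only that $\log y\ge\ln y$ for $y\ge1$.

## 3 MEMORY-BASED TRACKING

A *memory-based tracker* with window size $w$ computes $\hat c_t$ from the examples at times $t-w+1,\ldots,t$. It is *consistent* if it returns a member of $C$ that agrees with these examples whenever one exists. It may choose among such members in any way, including at random. Its output on other windows, and at times $t<w$, is arbitrary.

The tracker *PAC-tracks* $\mathcal C_\lambda$ with parameters $\epsilon,\delta$ if, for every $D$, every $\mathbf c\in\mathcal C_\lambda$ and all sufficiently large $t$,

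$$\Pr\big(\mathrm{dist}(c_{t'},\hat c_{t'})\le\epsilon\big)\ge1-\delta,$$

where $t'$ is uniform on $[t]$ and independent of everything else.

We begin with $n$ instances labeled by a single concept $c$. Call $h\in C$ *bad* if $\mathrm{dist}(c,h)>\epsilon$, and call $\{i\in[n]:h(x_i)\ne c(x_i)\}$ the *error pattern* of $h$. For $I\subseteq[n]$, let $E_I$ be the event that some bad concept has error pattern exactly $I$. A consistent learner can fail only when $E_\emptyset$ occurs.

**Observation 1.** *For every $I\subseteq[n]$, $\ \Pr(E_I)\ge\epsilon^{|I|}\Pr(E_\emptyset)$.*

To prove this, condition on the instances $x_j$ with $j\notin I$. If no bad concept agrees with $c$ on all of them, then $E_\emptyset$ has conditional probability zero. Otherwise, take one bad concept $h$ that does. The instances $x_i$ with $i\in I$ are still independent draws from $D$. With probability at least $\epsilon^{|I|}$, therefore, $h$ errs on all of them, and then $E_I$ occurs. In both cases the inequality holds conditionally, and averaging completes the proof. ∎

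Next we need to know that there are few patterns. The following is a standard form of the lemma of Sauer (1972) and Shelah (1972), with the usual induction.

**Observation 2.** *Let $0<z\le1$. If a family $F$ of subsets of $[n]$ shatters no set of more than $d$ elements, then $|F|\le z^{-d}(1+z)^n$.*

If $n=0$ or $d=0$, then $|F|\le1$, because two distinct sets shatter a singleton. Otherwise, let $F'$ consist of the $I\subseteq[n-1]$ for which at least one of $I$ and $I\cup\{n\}$ is in $F$, and let $F''$ consist of those for which both are. Any set shattered by $F'$ is shattered by $F$. If $F''$ shatters $S$, then $F$ shatters $S\cup\{n\}$, so $|S|\le d-1$. By induction on $n$,

$$|F|=|F'|+|F''|\le\big(z^{-d}+z^{-(d-1)}\big)(1+z)^{n-1}=z^{-d}(1+z)^n.\qquad∎$$

Together, the two observations give the bound of Blumer et al. (1989).

**Theorem 1.** *If $n\ge m(\epsilon,\delta)$, then the probability that some bad concept agrees with $c$ on $x_1,\ldots,x_n$ is at most $\delta$.*

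Let $F$ be the family of error patterns of the bad concepts, so that $I\in F$ exactly when $E_I$ occurs. If $F$ shatters $S$, then the instances $x_i$, $i\in S$, receive all $2^{|S|}$ labelings from $C$. They are then distinct and shattered by $C$, so $|S|\le d$. Now sum Observation 1 over all $I\subseteq[n]$, using $\sum_I\epsilon^{|I|}=(1+\epsilon)^n$, and apply Observation 2 with $z=\epsilon/4$:

$$(1+\epsilon)^n\Pr(E_\emptyset)\ \le\ \sum_{I}\Pr(E_I)\ =\ \mathbb E|F|\ \le\ (4/\epsilon)^d(1+\epsilon/4)^n.\tag{1}$$

We have $1+\epsilon/4\le e^{\epsilon/4}$. We also have $1+\epsilon\ge2^\epsilon\ge e^{5\epsilon/8}$, by convexity of $2^\epsilon$ on $[0,1]$ and because $\ln2>5/8$. Hence

$$\Pr(E_\emptyset)\le(4/\epsilon)^d\,e^{-\epsilon n/8}\,e^{-\epsilon n/4}\le(4/\epsilon)^d\,(\epsilon/13)^d\,(\delta/2)\le\delta,$$

where the middle step uses the two terms in the definition of $m(\epsilon,\delta)$. ∎

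It remains to count the windows that contain a change. This step follows the sketch of Kuh, Petsche and Rivest, and it yields their theorem.

**Theorem 2.** *Every consistent memory-based tracker with window size $w=\lceil m(\epsilon,\delta/2)\rceil$ PAC-tracks $\mathcal C_\lambda$ with parameters $\epsilon,\delta$, provided that*

$$\lambda<\frac{\delta}{2\,m(\epsilon,\delta/2)}.$$

Call a time $s$ *settled* if $s\ge w$ and $c_{s-w+1}=\cdots=c_s$. At a settled time, Theorem 1 shows that $\hat c_s$ has error greater than $\epsilon$ with probability at most $\delta/2$. The first $w-1$ times are unsettled, and a change at time $u$ unsettles only the $w-1$ times $u,\ldots,u+w-2$. Therefore

$$\Pr\big(\mathrm{dist}(c_{t'},\hat c_{t'})>\epsilon\big)\le\frac\delta2+\frac{(w-1)\,(N(\mathbf c,t)+1)}{t}.$$

The last term has limit superior at most $(w-1)\lambda\le m(\epsilon,\delta/2)\,\lambda<\delta/2$. So the right side is less than $\delta$ for all sufficiently large $t$. ∎

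## 4 COMPARISON WITH EARLIER WORK

**The statement.** Apart from rounding the window size, Theorem 2 differs from the printed original in two respects. Neither weakens the intended result.

First, the original condition appears as $\lambda<\frac\delta2m(\epsilon,\delta/2)$. The factor $m$ belongs in the denominator, and the literal statement is false for every tracker. To see this, let $D$ be uniform on two points, let $C$ contain all four concepts, and take $\epsilon=\delta=1/4$. The literal condition admits $\lambda=1$, and hence every concept sequence. Choose the $c_s$ independently and uniformly from $C$. The label that $c_s$ gives to the point other than $x_s$ is then independent of all that the tracker has seen. So the failure probability $f_t(\mathbf c)$ at horizon $t$ has mean at least $1/2$. But if every $\mathbf c$ had $f_t(\mathbf c)\le1/4$ for large $t$, Fatou's lemma applied to $1-f_t$ would give $\limsup_t\mathbb Ef_t\le1/4$.

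Second, we make consistency explicit. It is the hypothesis under which Blumer et al. obtain $m(\epsilon,\delta)$, and some hypothesis is needed to exclude a tracker that ignores its examples. It covers the positive-example tracker that returns the smallest concept containing the positive examples in its window, since at a settled time that concept lies inside the target. If one assumes instead that the underlying algorithm PAC-learns with parameters $\epsilon,\delta/2$ from $w$ examples, that assumption simply replaces Theorem 1 in the last proof.

**The proof.** Let $\Pi(n)$ be the largest number of labelings that $C$ gives to $n$ instances. The double sampling proof has four probabilistic steps:

1. draw a second sample;
2. show by a binomial tail bound that a bad concept fitting the first sample probably makes many errors on the second;
3. condition on the pooled sample and divide it again at random;
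4. bound, for each labeling, the chance that all its errors fall in the second half, and add these bounds.

The result is $\Pr(E_\emptyset)\le2\,\Pi(2n)\,2^{-\epsilon n/2}$. Observation 1 and the binomial theorem replace all four steps. Since $|F|\le\Pi(n)$, they also give the smaller bound

$$\Pr(E_\emptyset)\le\Pi(n)\,(1+\epsilon)^{-n}\tag{2}$$

for every $n$. Both proofs then use the Sauer–Shelah lemma. Catoni (2004) proves VC bounds without symmetrization, but keeps a second sample.

The closest argument we know is a moment form of double sampling, which Hanneke and Kontorovich (2026) use for support vector machines. One adds $k$ test instances, asks that all of them be misclassified, and averages over their positions by exchangeability. In our setting this gives $\epsilon^k\Pr(E_\emptyset)\le\Pi(n+k)/\binom{n+k}{k}$. That argument already avoids the tail bound, and it shares with ours the event that every held-out instance is an error. It still needs the extra instances, the exchangeability step, a choice of $k$ and an estimate of the binomial coefficient. These disappear when we hold out instances of the sample itself and sum over subsets of all sizes.

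Two other ideas are related. Choosing a concept from part of a sample and treating the rest as fresh is the device behind the compression bound of Littlestone and Warmuth (1986). They bound from above the chance that the rest is all labeled correctly, whereas we bound from below the chance that it is all labeled wrongly. Comparing configurations that have errors with configurations that have none also recalls Clarkson and Shor (1989). Our contribution is Observation 1 and its summation into (2), an argument we have not seen elsewhere.

## 5 CONCLUSIONS AND FURTHER RESEARCH

The tracking theorem follows from one conditioning argument, the Sauer–Shelah induction and a count of windows. Theorem 1 does not involve time, so the same simplification applies to ordinary PAC-learning.

The shorter argument also keeps the best leading constant. Using any $0<z<\epsilon$ in (1) shows that

$$n\ge\frac{d\ln(1/z)+\ln(1/\delta)}{\ln(1+\epsilon)-\ln(1+z)}$$

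examples suffice in Theorem 1. For fixed $d\ge1$ and $\delta$, the choice $z=\epsilon/\ln(1/\epsilon)$ makes this $(1+o(1))\frac d\epsilon\ln\frac1\epsilon$ as $\epsilon\to0$. Komlós et al. (1992) reached this constant with a second sample much longer than the first.

Like the original analysis, ours counts every window that contains a change as a failure. It would be useful to know whether an equally direct count handles concepts that drift slightly at every step.
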